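# The Shape of Coherent Representations: A Classification by Normalization Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherence is a property of non-negative activation matrices that, together with a Lipschitz condition, makes the space of samples and the space of features agree up to an error $\sqrt\epsilon$. We determine which compact spaces they can agree on as $\epsilon\to0$. The answer depends on the kernel that turns activations into weights. With the squared $L^1$ kernel used in training, the limits are exactly the compact sets of pairwise orthogonal vectors, so no loop survives. With the $L^1$ kernel, and every power $p<2$, one further family appears. Its members carry at most two loops, and it disappears when distances are normalized by their mean. With any power $p>2$, and with softmax after normalization, every compact subset of Hilbert space occurs. For $p>2$ we also find the cost: a closed connected $k$-manifold needs $\Theta(\epsilon^{-k/2}+\epsilon^{-(p+2)/(p-2)})$ features. For $p\le2$, no number of features suffices.

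## 1. Introduction

A layer of a neural network defines two point clouds. The rows of its activation matrix are the samples, and the columns are the features. In a population of head direction cells both clouds are circles, which is why a neuron can be labelled by an angle. Gaukstad et al. (2026) introduced *coherence* to bring this property to artificial networks. They proved that the row and column Vietoris–Rips filtrations of an $\epsilon$-coherent matrix with $1$-Lipschitz barycentric maps are $\sqrt\epsilon$-interleaved.

Such a guarantee transfers a loop from samples to features only if the loop is large compared with $\sqrt\epsilon$. One might expect to reduce $\epsilon$ by using more features with narrower receptive fields. But coherence measures a receptive field in the metric that the features themselves create, and narrowing the fields stretches that metric. Can a circle be represented with arbitrarily good coherence at all? More generally, which shapes can?

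### 1.1. Contributions

1. **Classification.** We determine all compact limit shapes for every power kernel and for softmax, with and without normalization of distances (Theorem 3.10).
2. **Rigidity for $p\le2$.** We prove a near-orthogonality estimate independent of the size of the matrix (Proposition 3.9). Below $p=2$ it fails at up to two points, which produces the exceptional family.
3. **Sharp cost for $p>2$.** We find, up to constant factors, the least number of features needed for any compact connected Euclidean set (Theorem 4.2).

### 1.2. Related Work

**Coherence.** The closest earlier statement we know is a remark in Appendix A of Gaukstad et al. (2026): exact coherence, $\epsilon=0$, forces constant orthogonal blocks. This does not determine the limits as $\epsilon\to0$, since the matrices may grow. For unnormalized distances, we show that $p=2$ is the only power whose limit shapes are those of block matrices.

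**Row and column geometry.** Dowker (1952) relates the rows and columns of a binary matrix, and every finite complex occurs in his setting. Co-manifold learning (Mishne et al., 2018) estimates coupled row and column geometries. Sengupta et al. (2018) derive receptive fields that tile a manifold from a similarity-preserving objective. We ask what the coupling excludes.

**Variance and overlap.** Our estimate for $p=2$ is an instance of the classical two-point inequality between variance and Hellinger affinity; see Nishiyama (2020) and Derumigny and Schmidt-Hieber (2020). For $p<2$ that affinity no longer controls the angle between rows, and we need an argument that uses rows and columns together. Kitaev (2024) proves rigidity of a similar flavour for almost idempotent channels, under different hypotheses.

## 2. Background

We recall the definitions of Gaukstad et al. (2026). Let $M\in\mathbb R_+^{m\times n}$ have non-zero rows $r_i$ ($i\in I$) and non-zero columns $c_j$ ($j\in J$). A kernel $g$ defines weights and barycenters
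$$w^{(i)}_j=\frac{g(M_{ij})}{\sum_l g(M_{il})},\quad v^{(j)}_i=\frac{g(M_{ij})}{\sum_k g(M_{kj})},\quad \phi_i=\sum_j w^{(i)}_jc_j,\quad \psi_j=\sum_i v^{(j)}_ir_i .$$
The *power kernels* are $g(u)=u^p$ with $p>0$. The $L^1$ and squared $L^1$ kernels are $p=1$ and $p=2$. *Softmax* is $g(u)=e^u$.

We measure rows by $\|r\|=\|r\|_2/\lambda_R$ and columns by $\|c\|=\|c\|_2/\lambda_C$. In the *raw* convention, $\lambda_R=\lambda_C=1$. In the *normalized* convention, used in training, they are the mean pairwise distances of the rows and of the columns. The matrix is *$\epsilon$-coherent* if, for every row and column, the sums
$$\sum_j w^{(i)}_j\|\phi_i-c_j\|^2,\quad \sum_i v^{(j)}_i\|\psi_j-r_i\|^2,\quad \sum_j w^{(i)}_j\|\psi_j-r_i\|^2,\quad \sum_i v^{(j)}_i\|\phi_i-c_j\|^2 \tag{1}$$
are at most $\epsilon$. The first two express locality and the last two covering. We take $\epsilon>0$.

The complex $VR_t(X)$ consists of the finite subsets of diameter at most $2t$. In this parametrization, the bottleneck distance between the barcodes of two finite metric spaces is at most their Gromov–Hausdorff distance $d_{GH}$ (Chazal et al., 2014). We write $\cos(u,u')=\langle u,u'\rangle/(\|u\|\|u'\|)$.

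## 3. Coherent Shapes

We begin with the matrices to which the interleaving guarantee applies.

**Definition 3.1.** A matrix is *$\epsilon$-admissible* if it is $\epsilon$-coherent and, for all indices,
$$\|\phi_i-\phi_k\|\le\|r_i-r_k\|,\qquad \|\psi_j-\psi_l\|\le\|c_j-c_l\|.$$

**Remark 3.2.** We impose the Lipschitz condition on the rows and columns themselves, as in Appendix E of Gaukstad et al. (2026), because a linear extension to their convex hulls need not exist. This suffices for their interleaving. If $c_l$ is a column nearest to $\phi_i$, then averaging $\|r_i-\psi_l\|\le\|r_i-\psi_j\|+\|c_j-c_l\|$ against $w^{(i)}$ gives $\|r_i-\psi_l\|\le3\sqrt\epsilon$. The snapped round trip is therefore at most $4\sqrt\epsilon$, as their proof requires.

**Definition 3.3.** Fix a kernel and a convention. A compact metric space is a *coherent shape* if it is a Gromov–Hausdorff limit of row sets of $\epsilon$-admissible matrices with $\epsilon\to0$. The sizes of the matrices are unrestricted.

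Two families of spaces appear in the answer.

**Definition 3.4.** A *star* is a compact set of pairwise orthogonal vectors in Hilbert space, possibly including $0$. A *double star* is a compact subset $X=F\sqcup\{o,o'\}$ of Hilbert space, with distinct *poles* $o,o'$, such that for each pole $q$,
$$\langle x-q,y-q\rangle\ge0\quad\text{for all }x,y\in X,$$
with equality whenever $x,y$ are distinct points of $F$. Both are considered up to isometry. By compactness, both are countable.

**Example 3.5.** The square $\{0,e_1,e_2,e_1+e_2\}$ and the bipyramid $\{0,e_1,e_2,e_3,\frac23(e_1+e_2+e_3)\}$ are double stars. The poles are the first and last points listed.

These spaces have very little topology.

**Proposition 3.6.** *A star has no Vietoris–Rips bars in positive degree. A double star has none in degree at least two and at most two in degree one, each with death at most $\sqrt2$ times its birth. The square attains the ratio $\sqrt2$, and the bipyramid has two bars.*

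*Proof sketch.* Until the poles are joined, the relevant subcomplex is a suspension, and Bessel's inequality leaves at most three points to suspend. Full proof in Appendix A.1.

For the squared kernel, the overlap of two weight vectors is the cosine between the rows. This gives rigidity directly.

**Proposition 3.7.** *Let $p=2$ and let $M$ be $\epsilon$-coherent. For all rows,*
$$\|r_i-r_k\|\cos(r_i,r_k)\le2\sqrt\epsilon .$$
*The row set is within Gromov–Hausdorff distance $4.1\sqrt\epsilon$ of a star, and its bars in positive degree have length at most $8.2\sqrt\epsilon$.*

*Proof sketch.* Sum the triangle inequality through $\psi_j$ against the geometric mean of the two weight vectors. Full proof in Appendix A.2.

For $p<2$, many tiny entries can carry all the weight of a row and none of its length. To control this we place rows and columns in one space.

**Lemma 3.8.** *If $M$ is $\epsilon$-admissible, there is a pseudometric $d$ on $I\sqcup J$ that extends the row and column distances and satisfies*
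$$\sum_jw^{(i)}_jd(i,j)^2\le2\epsilon,\qquad\sum_iv^{(j)}_id(i,j)^2\le2\epsilon .$$

The proof is in Appendix A.3. Call $(i,j)\in I\times J$ a *pair* if $d(i,j)\le\sqrt{2\epsilon}$. Every index belongs to a pair, so in Definition 3.3 the columns converge to the same space as the rows.

**Proposition 3.9.** *Let $0<p\le2$ and let $M$ be $\epsilon$-admissible. Let $(i,j)$ and $(i',j')$ be pairs and let $t>0$. Suppose that $r_i,c_j,r_{i'},c_{j'}$ all have norm at least $t$ and that $d(i,i')>2t$. Then*
$$\cos(r_i,r_{i'})\le600\sqrt\epsilon/t\qquad\text{and}\qquad\cos(c_j,c_{j'})\le600\sqrt\epsilon/t.$$

*Proof sketch.* Compare the number of rows near a pair with the number of columns near it. If rows are plentiful, their average has small entries, and interpolation turns concentration of weight into concentration of length. That in turn forces columns to be plentiful. So the two numbers balance and both vectors are concentrated near the pair. Full proof in Appendix A.4.

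The estimate says nothing where the row vanishes or where the column vanishes. These two places become the poles of a double star.

**Theorem 3.10.** *The coherent shapes with at least two points are exactly the following. In the normalized convention, spaces are listed up to rescaling.*

| Kernel | Raw | Normalized |
|---|---|---|
| $0<p<2$ | stars and double stars | stars |
| $p=2$ | stars | stars |
| $p>2$ | all compact subsets of Hilbert space | all compact subsets of Hilbert space |
| softmax | none | all compact subsets of Hilbert space |

*Proof sketch.* For $p\le2$, pass to the limit in Propositions 3.7 and 3.9. Double stars are realized by block matrices with very unbalanced blocks at the poles. For $p>2$, store the geometry in many small entries and add a diagonal that is negligible in $\ell^2$ but dominant in $\ell^p$. Full proof in Appendices A.5 and B.1–B.3.

**Remark 3.11.** For $p=2$ the Lipschitz condition is not used. For $p<2$ it is essential: without it, every finite Euclidean set occurs inside a raw limit (Appendix B.4).

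## 4. The Cost in Features

For $p\le2$, the obstruction to connected shapes is uniform in the size of the matrix.

**Theorem 4.1.** *Let $0<p\le2$ and let $M$ be $\epsilon$-admissible in either convention. Two rows joined by a chain of rows with steps at most $s$ are at distance at most $34\max(s,1200\sqrt\epsilon)$.*

*Proof sketch.* A long chain contains two nearby rows that avoid both exceptional places, and Proposition 3.9 forces them apart. Full proof in Appendix A.6.

In particular, the normalized coherence of admissible, finely sampled connected latent spaces is bounded below by an absolute constant.

For $p>2$, let $n_p(X,\epsilon)$ be the least number of columns of a raw $\epsilon$-admissible matrix whose row set is within Gromov–Hausdorff distance $\sqrt\epsilon$ of $X$. Let $\mathcal N_X(\delta)$ be the least number of $\delta$-balls covering $X$.

**Theorem 4.2.** *Let $p>2$, and let $X\subset\mathbb R^D$ be compact and connected with more than one point. As $\epsilon\to0$,*
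$$n_p(X,\epsilon)\asymp\mathcal N_X(\sqrt\epsilon)+\epsilon^{-\frac{p+2}{p-2}},$$
*with constants depending only on $X$ and $p$.*

*Proof sketch.* Connectedness forces every row to have $\ell^p$ norm $O(\sqrt\epsilon)$. The large-scale geometry must then be stored in entries of total weight $O(\epsilon)$, and Hölder's inequality counts them. Full proof in Appendices A.7 and B.3.

For a smooth closed connected $k$-manifold, the first term has order $\epsilon^{-k/2}$. A circle with $p=4$ needs $\Theta(\epsilon^{-3})$ features. For $k\ge3$, coherence costs only a constant factor more than covering exactly when $p\ge2(k+2)/(k-2)$.

## 5. Discussion

The interleaving theorem of Gaukstad et al. holds for every kernel, but the kernel decides which spaces it can describe precisely. With the squared kernel, lowering $\epsilon$ lowers the error and the longest possible loop at the same rate. Any larger power removes this obstruction, at a cost that diverges as $p\downarrow2$.

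Our constants are not optimized and are too large to constrain the reported experiments, where $\epsilon\approx0.15$. We do not dispute the circles observed there. We show that they cannot persist as $\epsilon\to0$ with that kernel. Our constructions are existence results for the pairwise Lipschitz condition of Definition 3.1. Their columns are broad functions with a small spike, and we do not know whether training with $p>2$ gives features that are easy to interpret.

## References

- Burago, D., Burago, Y., and Ivanov, S. *A Course in Metric Geometry.* AMS, 2001.
- Chazal, F., de Silva, V., and Oudot, S. Persistence stability for geometric complexes. *Geometriae Dedicata* 173, 2014.
- Derumigny, A. and Schmidt-Hieber, J. On lower bounds for the bias-variance trade-off. arXiv:2006.00278, 2020.
- Dowker, C. H. Homology groups of relations. *Annals of Mathematics* 56, 1952.
- Gaukstad, S., Vaupel, M., Olsen, V. K., Hermansen, E., and Dunn, B. A. Learning coherent representations: A topological approach to interpretability. arXiv:2606.02841, 2026.
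- Kitaev, A. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, 2024.
- Mishne, G., Chi, E. C., and Coifman, R. R. Co-manifold learning with missing data. arXiv:1810.06803, 2018.
- Nishiyama, T. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548, 2020.
- Sengupta, A., Tepper, M., Pehlevan, C., Genkin, A., and Chklovskii, D. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

## Appendix A. Proofs

Define measures $\mu(A)=|A|/\lambda_C^2$ on $I$ and $\nu(B)=|B|/\lambda_R^2$ on $J$. The row and column norms are then those of $L^2(\nu)$ and $L^2(\mu)$. By *duality* we mean exchanging rows and columns.

### A.1. Proof of Proposition 3.6

In a finite star, a point of least norm is adjacent to every other non-isolated vertex. The complex is thus a cone together with isolated points. Cycles have finite support, so no star has homology in positive degree.

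For a double star, put $\ell=\|o-o'\|$ and consider edges of length at most $\sigma$. Let $F_\sigma$ be the set of points of $F$ within $\sigma$ of both poles. By Pythagoras, every edge inside $F$ has both ends in $F_\sigma$. The other points of $F$ have at most one neighbour, so deleting them does not affect positive degrees.

What remains is the join of the complex on $F_\sigma$ with the complex on the poles. For $\sigma\ge\ell$ this is a cone. For $\sigma<\ell$ it is the suspension of the complex on the star $F_\sigma$. Its only positive-degree homology is then $H_1$, naturally isomorphic to $\tilde H_0$ of the complex on $F_\sigma$.

Suppose $x\in F$ is at distance less than $\ell$ from both poles. Let $\theta,\theta'\le\pi/2$ be the angles of the triangle $xoo'$ at $o,o'$. Then
$$\ell=\|x-o\|\cos\theta+\|x-o'\|\cos\theta',$$
so $\cos\theta+\cos\theta'>1$ and $\cos^2\theta+\cos^2\theta'>1/2$. By Bessel's inequality at each pole, the sum of the last quantity over $F$ is at most $2$. There are therefore at most three such points, and at most two bars.

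Any two points of $F_\sigma$ are within $\sqrt2\sigma$, which gives the ratio. The square is a $4$-cycle for $1\le\sigma<\sqrt2$, and the bipyramid is $K_{2,3}$ for $1\le\sigma<2/\sqrt3$. ∎

### A.2. Proof of Proposition 3.7

For $p=2$ we have $\cos(r_i,r_k)=\sum_j(w^{(i)}_jw^{(k)}_j)^{1/2}$. By Cauchy–Schwarz and (1),
$$\|r_i-r_k\|\cos(r_i,r_k)\le\sum_j\big(w^{(i)}_jw^{(k)}_j\big)^{1/2}\big(\|r_i-\psi_j\|+\|r_k-\psi_j\|\big)\le2\sqrt\epsilon .$$
Any two non-zero non-negative vectors satisfy
$$(1-\cos(u,u'))(\|u\|^2+\|u'\|^2)\le\|u-u'\|^2\le\|u\|^2+\|u'\|^2. \tag{2}$$
Take a maximal set of rows with pairwise distances at least $3\sqrt\epsilon$. For two of them at distance $\ell$, put $z=2\sqrt\epsilon/\ell\le2/3$. Convexity gives $(1-z)^{-1/2}\le1+1.1z$, so
$$\ell\le(\|r_i\|^2+\|r_k\|^2)^{1/2}\le\ell+2.2\sqrt\epsilon .$$
This set is thus within $1.1\sqrt\epsilon$ of the star with the same norms, and within $3\sqrt\epsilon$ of the row set. The bound on bars follows from stability and Proposition 3.6. ∎

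### A.3. Proof of Lemma 3.8

We use a variant of the standard gluing along a correspondence (Burago et al., 2001). Put $\kappa(i,j)=\max(\|r_i-\psi_j\|,\|c_j-\phi_i\|)$. Let $d$ be the shortest-path distance on the complete graph on $I\sqcup J$, with edge lengths $\|r_i-r_k\|$, $\|c_j-c_l\|$ and $\kappa(i,j)$. The Lipschitz condition gives
$$\|r_i-r_k\|\le\kappa(i,j)+\|c_j-c_l\|+\kappa(k,l),$$
and dually. So an excursion to the other side never shortens a path, and $d$ extends both metrics. The two bounds follow from $d\le\kappa$ and (1). ∎

### A.4. Proof of Proposition 3.9

Put $\eta=3\sqrt\epsilon$. For the pair $(i,j)$, let $a=\|r_i\|$, $b=\|c_j\|$ and $h=\max(d(\cdot,i),d(\cdot,j))$. Lemma 3.8 and Minkowski's inequality give
$$\int r_i^p\,h^2\,d\nu\le\eta^2\int r_i^p\,d\nu, \tag{3}$$
and dually. We claim that, for $0<t\le\min(a,b)$,
$$\|r_i1_{h>t}\|\le100\,a\eta/t,\qquad\|c_j1_{h>t}\|\le100\,b\eta/t. \tag{4}$$

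This is trivial if $t<100\eta$, so assume $t\ge100\eta$. Put $\rho=12\eta\le t/8$ and
$$A=\{k\in I:h(k)\le\rho\},\qquad B=\{l\in J:h(l)\le\rho\},\qquad s=\frac{b\sqrt{\nu(B)}}{a\sqrt{\mu(A)}} .$$
We have $i\in A$ and $j\in B$, and duality replaces $s$ by $1/s$.

Let $f$ be the average of the rows indexed by $A$. Then $\|f-r_i\|\le\rho$, and Cauchy–Schwarz gives
$$f(l)\le\frac{\|c_l\|}{\sqrt{\mu(A)}}\le\frac{b+h(l)}{\sqrt{\mu(A)}} . \tag{5}$$
By (3), the set $B$ carries at least half the weight of $r_i$. Since $p\le2$, Hölder's inequality gives
$$\int r_i^p\,d\nu\le2\nu(B)^{1-p/2}a^p.$$

Let $0<u\le b$. Where $h>u$, we have $b+h\le2bh/u$ and $(h/u)^{2-p}\le(h/u)^2$. Using $\min(f,r_i)^2\le f^{2-p}r_i^p$, then (5) and (3), we obtain
$$\int_{h>u}\min(f,r_i)^2\,d\nu\le\Big(\frac{2b}{\sqrt{\mu(A)}}\Big)^{2-p}\frac{\eta^2}{u^2}\int r_i^p\,d\nu\le2(2s)^{2-p}\frac{a^2\eta^2}{u^2}.$$
As $r_i\le\min(f,r_i)+|r_i-f|$, it follows that
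$$\|r_i1_{h>u}\|\le\rho+3\max(1,s)\,a\eta/u . \tag{6}$$

Suppose $s\le1$. Taking $u=\rho$ in (6) gives $\|r_i1_{J\setminus B}\|\le\rho+a/4$. From (5) we get $\|r_i1_B\|\le\rho+2sa$. Adding these and using $2\rho\le a/4$ yields $a\le a/2+2sa$. Hence $s\ge1/4$ in every case, and by duality $s\le4$. Now (6) with $u=t$ gives the bound $12\eta+12a\eta/t\le24a\eta/t$. This and its dual prove (4).

Let $h'$ belong to the second pair. Since $d(i,i')>2t$, every index has $h>t$ or $h'>t$. Therefore
$$\langle r_i,r_{i'}\rangle\le\|r_i1_{h>t}\|\,\|r_{i'}\|+\|r_i\|\,\|r_{i'}1_{h'>t}\|\le\frac{200\eta}{t}\|r_i\|\|r_{i'}\|.$$
The same computation applies to the columns. ∎

### A.5. Necessity in Theorem 3.10

Let $X$ be a coherent shape with at least two points. Take correspondences between $X$ and the row sets with distortion tending to zero. At each stage, choose for every $x\in X$ a corresponding row $r_x$ and a column $c_x$ paired with it. Let $h_x$ be the function $h$ of this pair. Both $\|r_x-r_y\|$ and $\|c_x-c_y\|$ tend to $d_X(x,y)$.

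Limits of Gram matrices based at a fixed point are positive semidefinite, so $X$ embeds in Hilbert space. This proves necessity for $p>2$ and for normalized softmax.

All further limits are taken along a fixed non-principal ultrafilter. Put $\alpha(x)=\lim\|r_x\|$ and $\beta(x)=\lim\|c_x\|$, with values in $[0,\infty]$. By (2), we always have $d_X(x,y)^2\le\alpha(x)^2+\alpha(y)^2$. If $\cos(r_x,r_y)\to0$, then
$$d_X(x,y)^2=\alpha(x)^2+\alpha(y)^2 . \tag{7}$$
The same holds for $\beta$ and the columns. If (7) holds for all $x\ne y$, then $X$ is a star.

**The case $p=2$.** Proposition 3.7 gives (7) for all $x\neq y$.

**The case $p<2$.** Let $F=\{\alpha>0,\ \beta>0\}$. By Proposition 3.9, distinct points of $F$ satisfy (7) and its dual. If $\alpha(o)=0$, then $\alpha=d_X(\cdot,o)$. So $o$ is the only zero of $\alpha$, and (7) holds whenever $y=o$.

Thus $X$ is a star if every zero of $\beta$ is a zero of $\alpha$, and dually. Otherwise there are distinct points $o,o'$ with $\alpha=d_X(\cdot,o)$ and $\beta=d_X(\cdot,o')$. The inequalities and equalities above then say that $X$ is a double star with these poles.

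**The case $p<2$, normalized.** We show that in the last situation $X$ is still a star. Let $\Delta=\operatorname{diam}X$. Because the poles exist, all row and column norms are at most $2\Delta$ at almost every stage. Their means are at least $1/2$, since the mean pairwise distances are $1$. The identity
$$\int\|r_i\|^2\,d\mu(i)=\int\|c_j\|^2\,d\nu(j)$$
then bounds $\mu(I)/\nu(J)$ above and below. Multiplying $M$ by a scalar changes neither weights nor normalized distances, so we may assume $\nu(J)=1$.

Send each row index to a corresponding point of $X$, and each column index to the point of a paired row. Let $P$ and $Q$ be the weak limits of the images of the uniform distributions on $I$ and $J$. Normalization gives $\iint d_X\,dP\,dP\ge1/2$. Since $X$ is countable, $P$ has an atom $x\ne o$.

Fix $\rho>0$. The rows within $\rho$ of $r_x$ make up a limiting proportion of at least $P\{x\}$. As in (5), the entries of their average are at most a constant $C$ independent of $\rho$. Letting $\rho\to0$, we get, for any sequence of sets $E\subset J$,
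$$\lim\|r_x1_E\|\le C\lim\sqrt{\nu(E)} . \tag{8}$$

Fix $y\in X$ and $t,\theta>0$, and let $E=\{h_y>t,\ r_y>\theta\}$. By (3), $\theta^pt^2\nu(E)\le\eta^2(2\Delta)^p\to0$. Also
$$\langle r_x,r_y1_{h_y>t}\rangle\le\theta\|r_x\|+\|r_x1_E\|\|r_y\|.$$
Using (8) and letting $\theta\to0$ gives
$$\langle r_x,r_y1_{h_y>t}\rangle\to0 . \tag{9}$$

With $y=x$, this says $\|r_x1_{h_x>t}\|\to0$. Applying (8) to $\{h_x\le t\}$ now gives $\alpha(x)^2\le C^2Q(\bar B(x,2t))$ for every $t>0$. So $x$ is also an atom of $Q$.

For $y\ne x$, take $t<d_X(x,y)/2$. Every column then has $h_x>t$ or $h_y>t$, so (9) and the case $y=x$ give $\langle r_x,r_y\rangle\to0$. That is, $\langle x-o,y-o\rangle=0$ for all $y\ne x$.

If $x=o'$, the vectors of $X-o$ are pairwise orthogonal and $X$ is a star. Otherwise $\langle x-o,o'-o\rangle=0$, and the dual argument for the atom $x$ of $Q$ gives $\langle x-o',o-o'\rangle=0$. Adding these gives $\|o-o'\|^2=0$, a contradiction.

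**Raw softmax.** If $\|r_i-r_k\|=\ell$, then $w^{(i)}_j\le e^{2\ell}w^{(k)}_j$ for all $j$. Minkowski's inequality with weights $w^{(i)}$, together with (1), gives $\ell\le(1+e^\ell)\sqrt\epsilon$. A compact limit is therefore a single point. ∎

### A.6. Proof of Theorem 4.1

Put $t=\max(s,1200\sqrt\epsilon)$ and suppose the endpoints are at distance $\ell>34t$. Pair each row of the chain with a column. Call a row *bad* if it or its column has norm less than $4t$. The bad rows form two sets, each of diameter at most $9t$.

Let $u$ be the distance from the first row. Its values at bad rows lie in two closed intervals of length $9t$. Enlarge each by $3t$ on both sides. The complement in $[0,\ell]$ has at most three components, of total length more than $4t$. One of them is longer than $t$, so it contains $u(r)$ for some row $r$ of the chain. No row of the chain within $3t$ of $r$ is bad.

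One endpoint is more than $17t$ from $r$, so the chain contains a row $r'$ with $2t<\|r-r'\|\le3t$. Proposition 3.9 gives $\cos(r,r')\le1/2$. Then (2) gives $\|r-r'\|\ge4t$, a contradiction. ∎

### A.7. The lower bound in Theorem 4.2

Put $\delta=\sqrt\epsilon$ and take a correspondence of distortion at most $3\delta$ between $X$ and the rows. By (1), each row is within $\delta$ of some $\psi_j$. So $X$ is covered by $n$ sets of diameter at most $5\delta$. As $X\subset\mathbb R^D$, this gives $n\gtrsim\mathcal N_X(\delta)$.

Let $B_i(u)=\{j:\|\psi_j-r_i\|\le u\}$. Markov's inequality and (1) give
$$\|r_i1_{J\setminus B_i(u)}\|_p\le(\delta/u)^{2/p}\|r_i\|_p . \tag{10}$$
For small $\delta$, connectedness provides a point at distance $12\delta$ from any given point of $X$. So every row has another row at distance between $9\delta$ and $15\delta$. Label these two rows so that $\|r_i\|_p\ge\|r_k\|_p$. The sets $B_i(4\delta)$ and $B_k(4\delta)$ are disjoint. Restricting to the first and using $p>2$,
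$$15\delta\ge\|r_i-r_k\|_p\ge\big((15/16)^{1/p}-(1/16)^{1/p}\big)\|r_i\|_p .$$
Every row thus has $\ell^p$ norm at most $C_p\delta$. By (10) and Hölder's inequality,
$$\|r_i1_{J\setminus B_i(u)}\|_2\le C_p\,u^{-2/p}\big(n\,\epsilon^{\frac{p+2}{p-2}}\big)^{\frac12-\frac1p}.$$

Suppose $n\epsilon^{(p+2)/(p-2)}\to0$ along a sequence with $\epsilon\to0$. For $x\ne y$, take $u=d_X(x,y)/3$. The corresponding rows are then within $o(1)$ of vectors with disjoint supports, so (7) holds. Hence $X$ is a star, and so countable. This is impossible for a connected metric space with more than one point. ∎

## Appendix B. Constructions

### B.1. Stars, for every power kernel

For a finite star of non-zero vectors, take a block diagonal matrix with a $k_x\times k_x$ block of entries $\|x\|/\sqrt{k_x}$ for each point $x$. It is symmetric, all sums in (1) vanish, and $\phi_i=c_i$. Its row set is isometric to the star.

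For a general star, take increasingly dense finite subsets containing two fixed points, replacing a zero length by a small positive one. Choose the $k_x$ so that the size tends to infinity and each fixed point receives a share of the rows tending to $1/2$. The mean pairwise distance then has a positive limit, so this covers both conventions. ∎

### B.2. Double stars, for $p<2$ in the raw convention

Raw coherent shapes are closed under Gromov–Hausdorff limits, so we may assume $X$ is finite. For $x\in F$, put
$$\alpha_x=\|x-o\|,\quad\beta_x=\|x-o'\|,\quad s_x=\frac{\langle o'-o,x-o\rangle}{\alpha_x},\quad t_x=\frac{\langle o-o',x-o'\rangle}{\beta_x}.$$
These numbers are non-negative. Placing the origin at either pole gives two isometric models of $X$, with orthonormal vectors $e_x,e_*$ and numbers $s_*,t_*\ge0$:
$$\begin{aligned}o&\mapsto0,&x&\mapsto\alpha_xe_x,&o'&\mapsto\textstyle\sum_x s_xe_x+s_*e_*,\\ o'&\mapsto0,&x&\mapsto\beta_xe_x,&o&\mapsto\textstyle\sum_x t_xe_x+t_*e_* .\end{aligned}$$
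The rows will realize the first model and the columns the second.

Fix $\omega\in(0,1)$ and integers $N,T$. Put $\gamma=1-p/2$, $s=s_*+1/N$ and $t=t_*+1/N$. Give each point $x\in X$ a class of $m_x$ rows and a class of $n_x$ columns, where
$$m_x=\lceil N\beta_x^2\rceil,\quad n_x=\lceil N\alpha_x^2\rceil\quad(x\in F),$$
$$m_{o'}=n_o=1,\qquad n_{o'}=\lceil Ts^{-p/\gamma}\rceil,\qquad m_o=\lceil Tt^{-p/\gamma}\rceil .$$
The matrix has a constant value $M_{xy}$ on each block, whose *mass* is $P_{xy}=m_xn_yM_{xy}^p$. For $x\in F$, set
$$M_{xx}=\frac1{\sqrt N},\quad M_{o'x}=\frac{s_x}{\sqrt{n_x}},\quad M_{xo}=\frac{t_x}{\sqrt{m_x}},\quad M_{o'o'}=\frac s{\sqrt{n_{o'}}},\quad M_{oo}=\frac t{\sqrt{m_o}} .$$
Define auxiliary blocks by their masses, $P_{xo'}=P_{ox}=\omega P_{xx}$ and $P_{oo'}=\omega T^\gamma$. All other blocks are zero.

Let $T\to\infty$ and then $N\to\infty$. For fixed $N$, the auxiliary entries are $O(T^{-1/p})$ and both dimensions are $O(T)$. These entries therefore change any row or column by $O(T^{1/2-1/p})$, which tends to zero because $p<2$. The remaining entries show that rows and columns converge to the two models, using normalized indicators of the classes as bases.

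The masses satisfy
$$P_{xx}\asymp N^{1+\gamma},\qquad P_{xo},\,P_{o'x}=O(N^\gamma),\qquad P_{oo}\sim P_{o'o'}\sim T^\gamma .$$
Hence, for every $x\in X$, the weights that a row of class $x$ gives to the column classes converge to $(\delta_x+\omega\delta_{o'})/(1+\omega)$. Those of a column of class $x$ converge to $(\delta_x+\omega\delta_o)/(1+\omega)$.

In the limit, both barycentric maps multiply all distances by $1/(1+\omega)$. There are finitely many classes, and rows or columns within a class are equal. So both maps are $1$-Lipschitz for large parameters. Each sum in (1) has a limit of at most $(\omega^2+\omega)(\operatorname{diam}X)^2$. Letting $\omega\to0$ finishes the proof. ∎

### B.3. All shapes, and the upper bound in Theorem 4.2

Let $X\subset\mathbb R^D$ be compact with diameter $\Delta>0$. Reducing $D$, fix affinely independent points $y_0,\dots,y_D\in X$. Let $\delta=\sqrt\epsilon\le\Delta$.

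Take a list $x_1,\dots,x_n$ in $X$ that contains a $\delta/4$-net, at least $n/4$ copies each of $y_0$ and $y_1$, and at least $n/(8D)$ copies of every $y_k$. This is possible once $n\ge C\mathcal N_X(\delta)$. Let $\bar x$ and $\Sigma$ be its mean and covariance. The repeated points bound the least eigenvalue of $\Sigma$ from below. So $\Delta\|\Sigma^{-1/2}\|\le K$ for some $K$ independent of $n$ and $\epsilon$.

**The geometry.** Put $K'=2pK$ for a power kernel and $K'=K$ for softmax, and let $L=8\Delta K'$. Define the symmetric matrix
$$G_{ij}=\frac{L+\langle x_i-\bar x,\Sigma^{-1/2}(x_j-\bar x)\rangle}{\sqrt n}.$$
Its entries lie between $L/(2\sqrt n)$ and $2L/\sqrt n$, and
$$\sum_j(G_{ij}-G_{kj})^2=\|x_i-x_k\|^2,\qquad|G_{ij}-G_{kj}|\le\frac K{\sqrt n}\|x_i-x_k\| . \tag{11}$$

**The weights.** Let $g(u)=u^p$ with $p>2$, or $g(u)=e^{\sqrt n\,u/L}$ in the softmax case. Put $S_i=\sum_jg(G_{ij})$ and $\pi^{(i)}_j=g(G_{ij})/S_i$. In both cases,
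$$|\log g(G_{ij})-\log g(G_{kj})|\le K'\|x_i-x_k\|/L.$$
The softmax map $z\mapsto\pi$ is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, since $\dot\pi_j=\pi_j(\dot z_j-\sum_l\pi_l\dot z_l)$. Thus
$$\|\pi^{(i)}-\pi^{(k)}\|_1\le\|x_i-x_k\|/(4\Delta). \tag{12}$$

Let $\omega=\epsilon/(8\Delta^2)$. Obtain $M$ from $G$ by raising the diagonal so that $g(M_{ii})=g(G_{ii})+(\omega^{-1}-1)S_i$. Then $M$ is symmetric and
$$w^{(i)}=v^{(i)}=(1-\omega)e_i+\omega\pi^{(i)}.$$
From $g(M_{ii})\le S_i/\omega$ we get, in the two cases respectively,
$$M_{ii}\le2L\,n^{1/p-1/2}\omega^{-1/p},\qquad M_{ii}\le Ln^{-1/2}\log(e^2n/\omega).$$
Choose $n\ge3K^2$ so large that $M_{ii}\le\delta/4$. For a power kernel, $n\ge C\epsilon^{-(p+2)/(p-2)}$ suffices.

**Admissibility.** By (11), row distances differ from those of the list by at most $\delta/2$. So the row set is within Gromov–Hausdorff distance $\delta$ of $X$ and has diameter at most $2\Delta$. Omitting the coordinates $i$ and $k$ in (11) gives
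$$\|r_i-r_k\|^2\ge(1-2K^2/n)\|x_i-x_k\|^2\ge\tfrac14\|x_i-x_k\|^2.$$
Together with (12) and $c_i=r_i$, this yields
$$\|\phi_i-\phi_k\|\le(1-\omega)\|r_i-r_k\|+2\omega\Delta\|\pi^{(i)}-\pi^{(k)}\|_1\le\|r_i-r_k\|,$$
and $\psi=\phi$ by symmetry.

In each sum of (1), the diagonal term is at most $(2\omega\Delta)^2$. The other terms have total weight at most $\omega$ and distances at most $2\Delta$. Each sum is therefore at most $8\omega\Delta^2=\epsilon$. This proves the upper bound in Theorem 4.2.

**Passing to the limit.** For a compact subset of Hilbert space, apply the construction to increasingly dense finite subsets, with $y_0\ne y_1$ fixed and $\epsilon\to0$. This gives the raw statement for $p>2$.

Rows and columns have the same mean pairwise distance, which lies between $\|y_0-y_1\|/16$ and $2\operatorname{diam}X$. Along a subsequence it converges, which gives the normalized statement. In the softmax case, the $g$-weights of $M$ are the softmax weights of $(\sqrt n/L)M$, and normalized distances are unchanged by this scalar. ∎

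### B.4. Proof of Remark 3.11

Let $G$ be the matrix of B.3 for a list containing a given finite set. Fix $q$ with $p<q<2$. Let $E$ be the $n\times nT$ matrix in which each row has $T$ columns of its own with entries $T^{-1/q}$, and is zero elsewhere. Put
$$M=\begin{pmatrix}G&E\\E^{\mathsf T}&0\end{pmatrix}.$$
As $T\to\infty$, the rows of $E$ tend to zero in $\ell^2$ and to infinity in $\ell^p$. So each of the first $n$ rows puts weight $1-o(1)$ on its own columns. Those columns tend to zero, and each puts all its weight on that row. By this and symmetry, all sums in (1) tend to zero. The row set converges to the rows of $G$ together with the origin. ∎
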